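# Estimator Noise and Random Sample Sizes: Tight Generalization Rates for Convex Stochastic Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for stochastic compositional optimization (SCO) feed the outer function an estimate of the inner mean. In the long run, the usual estimators act as random reweightings of the $m$ inner samples. We ask which reweighting generalizes best on convex Lipschitz problems, when the guarantee may depend neither on the dimension nor on smoothness constants. We first construct a single problem on which ridge-regularized training has excess risk $\Omega(m^{-1/3})$ for every exchangeable reweighting and every ridge parameter. This covers exact evaluation, mini-batches of any size, the bootstrap, and the limits of SCGD, SCSC and COVER with weight decay. We then show that the obstruction is the predictability of the sample size. If training uses a random number of the samples, drawn from a log-concave law $\pi$ on $[m/2,m]$, the best worst-case excess risk is $\Theta(m^{-1/3}\|\pi\|_\infty^{1/6})$. The rate is therefore $m^{-1/3}$ for a fixed number, $m^{-5/12}$ for a binomial number, and $m^{-1/2}$ for a uniform number. The improvement also requires a noisy estimator: exact evaluation stays at $m^{-1/3}$ under every law.

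## 1 Introduction

The SCO problem is

$$\min_{x\in\mathcal X}\Big\{F(x)=\mathbb E_\nu\big[f_\nu(g(x))\big]\Big\},\qquad g(x)=\mathbb E_\omega[g_\omega(x)].\tag{1}$$

The learner has $n$ outer samples $\nu_i$ and $m$ inner samples $\omega_j$. SCGD [Wang et al., 2017], SCSC [Chen et al., 2021] and COVER [Qi et al., 2021] differ in how they estimate the inner function and its Jacobian. Pan et al. [2025] place these methods in one framework and study the effect of the estimator on generalization. Their bounds increase with the estimation error, as do those of Yang et al. [2023]. Both analyses thus favor evaluating the empirical inner mean exactly.

Estimation error might also help. An estimator resamples the training set, and so averages the objective over perturbed versions of the data. With a linear outer function this averaging changes nothing. With a nonlinear one it could conceal the individual samples that a model would otherwise memorize. This leads to our question: **if computation is free, which estimator generalizes best?**

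The answer depends on whether the number of samples in use is predictable. Our contributions, summarized in Table 1, are as follows.

- **A lower bound for all exchangeable reweightings.** If the sample size lies in a window of $k$ consecutive integers, one convex problem forces excess risk $\Omega(m^{-1/3}k^{-1/6})$ on all of them. The bound holds even when the reweighting and the ridge parameter are chosen after seeing the data.
- **A matching upper bound.** Training with large mini-batches can be unstable at any given sample size, but not at many consecutive sizes. Discarding a random number of samples therefore improves the rate polynomially, although discarding a fixed number does not.

| Inner estimator | Number of samples used, in $[m/2,m]$ | Worst-case excess risk |
|---|---|---|
| Exact | any law | $\Theta(m^{-1/3})$ |
| Best reweighting | fixed | $\Theta(m^{-1/3})$ |
| Best reweighting | uniform on $k$ consecutive values | $\Theta(m^{-1/3}k^{-1/6})$ |
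| Best reweighting | $\mathrm{Bin}(m,3/4)$, conditioned on this range | $\Theta(m^{-5/12})$ |
| Best reweighting | uniform on the whole range | $\Theta(m^{-1/2})$ |

Table 1: Summary of results for $n\ge m$, with the best ridge parameter. No logarithmic factors are hidden.

## 2 Related Work

**SCO Algorithms.** Much of the literature studies convergence under smoothness assumptions. Zhang and Lan [2020] obtain optimal rates that allow nonsmooth layers, using convexity and monotonicity conditions on the layers. We require convexity only of the composed empirical risks.

**Generalization Analysis.** Without composition, ridge-regularized empirical risk minimization attains the square-root rate on convex Lipschitz problems [Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010]. For nested problems, Hu et al. [2020] give dimension-dependent bounds, and dimension-free bounds under an error bound condition.

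The closest works are Yang et al. [2023], who prove $O(n^{-1/2}+m^{-1/2})$ for SCGD and SCSC, and Pan et al. [2025], who obtain slower rates in fewer iterations. Both treat smoothness parameters as constants. Our lower bound shows that the square-root rate is not uniform in these parameters for the learners defined below. We know of no published lower bound covering all reweightings, or of a published SCO rate governed by the law of the sample size.

**Borrowed Techniques.** Losses that penalize memorization only on unseen points appear in Shalev-Shwartz et al. [2010] and Feldman [2016]. Our Theorem 3 adapts the second-moment arguments of Bousquet et al. [2020], Lei [2023] and Yang et al. [2023]. Theorem 4 quantifies the monotonicity of expected optimal values [Mak et al., 1999]. Randomizing a number of observations to exploit a telescoping sum is also the idea behind the pinning lemma [Montanari, 2008].

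## 3 Target of Analysis and Framework

### 3.1 The Target

All samples are independent and $m\ge8$. The domain $\mathcal X\subset\mathbb R^d$ is a closed convex subset of the unit ball containing $0$. For a probability vector $w$, write $g_w=\sum_jw_jg_{\omega_j}$. We study the excess risk $F(x)-F^*$, where $F^*=\min_{\mathcal X}F$. Unless stated otherwise, implied constants are absolute.

**Definition 1.** *A problem with $g_\omega:\mathbb R^d\to\mathbb R^p$ and $f_\nu:\mathbb R^p\to\mathbb R$ is admissible if:*

- *all $f_\nu$ and $g_\omega$ are $1$-Lipschitz, and $\|g_\omega(x)-g(x)\|\le1$ on $\mathcal X$;*
- *their gradients are Lipschitz with a common finite constant, which may be arbitrarily large;*
- *$f_\nu\circ g_w$ is convex on $\mathcal X$ for every $\nu$, every finite inner dataset and every $w$.*

By continuity, the last condition says exactly that the empirical risk of every dataset is convex.

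### 3.2 The Framework

A *reweighting* of $N$ samples is a permutation-invariant law $W$ on probability vectors in $\mathbb R^N$, as in the exchangeable bootstrap [Præstgaard and Wellner, 1993]. For $\lambda>0$, define

$$H(x)=\mathbb E_{w\sim W}\frac1n\sum_{i=1}^nf_{\nu_i}(g_w(x)),\qquad \hat x(N,W,\lambda)=\arg\min_{x\in\mathcal X}\Big\{H(x)+\frac\lambda2\|x\|^2\Big\}.\tag{2}$$

The *exact* estimator has $w_j=1/N$. The *$b$-batch* estimator puts weight $1/b$ on each element of a uniformly random $b$-subset of $[N]$.

To compute (2), we add weight decay and an initial random draw to the framework of Pan et al. [2025].

> **Algorithm 1.** Draw $N\sim\pi$ once, independently of the data, and keep $\omega_1,\dots,\omega_N$. Set $x_0=0$.
>
> For $t=0,\dots,T-1$, form an inner value estimate $u_t$ and a Jacobian estimate $v_t\in\mathbb R^{d\times p}$. Draw $i_t$ uniformly from $[n]$ and set
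> $$x_{t+1}=\Pi_{\mathcal X}\Big(x_t-\frac{\lambda x_t+v_t\nabla f_{\nu_{i_t}}(u_t)}{\lambda(t+2)}\Big).$$
> Output $x_T$.

We consider two families of estimators.

**Batch-type.** Draw a fresh $w\sim W$ and an index $j_t\sim w$. Set $u_t=g_w(x_t)$ and $v_t=\nabla g_{\omega_{j_t}}(x_t)$.

**Recursive.** Fix $\beta\in(0,1]$ and $\kappa\in\{0,1\}$, and draw $j_t$ uniformly from $[N]$. Start from $u_0=g_{\omega_{j_0}}(x_0)$ and set

$$u_t=(1-\beta)u_{t-1}+\beta g_{\omega_{j_t}}(x_t)+\kappa(1-\beta)\big(g_{\omega_{j_t}}(x_t)-g_{\omega_{j_t}}(x_{t-1})\big).\tag{3}$$

Taking $v_t=\nabla g_{\omega_{j_t}}(x_t)$ gives SCGD for $\kappa=0$ and SCSC for $\kappa=1$. Applying (3) with $\kappa=1$ to both values and Jacobians gives COVER. Let $W_\beta$ be the law of $\sum_{s\ge0}\beta(1-\beta)^s\mathbf 1_{\{j_s\}}$ for independent uniform indices $j_s$.

### 3.3 Definition of Stability

Fix $b$ and $\lambda$. For $N\ge b$, let $\hat x_N$ be the solution of (2) for the $b$-batch estimator. Let $\mathbb E_j$ denote integration over $\omega_j$ alone.

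**Definition 2.** *The inner stability at size $N$ is $s_N=(\mathbb E\|\hat x_N-\mathbb E_1\hat x_N\|^2)^{1/2}$.*

Equivalently, $2s_N^2$ is the mean squared displacement caused by resampling one inner sample.

## 4 Theoretical Analysis of Estimators

**Theorem 1 (Lower Bound).** *There is an absolute constant $c>0$ with the following properties.*

*(a) Let $I\subset[m]$ consist of $k$ consecutive integers. There is an admissible problem such that, with probability at least $0.99$,*

$$F(\hat x(N,W,\lambda))-F^*\ge c\,m^{-1/3}k^{-1/6}$$

*simultaneously for all $N\in I$, all reweightings $W$ and all $\lambda>0$.*

*(b) There is an admissible problem on which, with probability at least $0.99$, the exact estimator has excess risk at least $c\,m^{-1/3}$ for all $N\le m$ and all $\lambda>0$.*

*In both problems the outer function is deterministic, and the dimensions and smoothness constants are polynomial in $m$.*

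**Remark 1.** In the construction, a model can memorize a set of points. It pays for the weight that the estimator puts outside this set, and it pays a price $q$ for each increase in the set's size. The price makes memorizing exactly the training set optimal. Across $k$ sizes it accumulates to $qk$, whereas the penalty for omitting $k$ points can be as small as $\sqrt k/m$. This limits $q$ to order $1/(m\sqrt k)$. Such a price sustains a displacement $\Delta$ against the ridge when $\lambda\Delta^2\lesssim q$. Balancing $\Delta$ with $\lambda$ gives the rate.

**Remark 2.** Early stopping of the limiting dynamics does not remove the obstruction. With a loss of a factor $\log m$, both bounds also hold at every time along the projected gradient flow of $H$ started at $0$ (Appendix A.4).

The next result connects (2) to the iterative methods.

**Theorem 2 (Limits of the Framework).** *Condition on the data and on $N$.*

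*(a) Batch-type estimators satisfy $\mathbb E\|x_T-\hat x(N,W,\lambda)\|^2\le4/(\lambda^2(T+1))$.*

*(b) On every admissible problem, COVER converges in mean square to $\hat x(N,W_\beta,\lambda)$. On the problems of Theorem 1, so do SCGD and SCSC.*

**Remark 3.** Take $I=\{m\}$. On a single problem, the limiting excess risk of all three algorithms is $\Omega(m^{-1/3})$ for every $\beta$ and $\lambda$.

## 5 Theoretical Analysis of Random Sample Sizes

We first reduce the excess risk to Definition 2.

**Theorem 3 (Excess Risk via Stability).** *For every admissible problem and $1\le b\le N$,*

$$\mathbb EF(\hat x_N)-F^*\le\frac\lambda2+\frac2{\lambda n}+\frac3{\sqrt b}+4s_N.$$

Theorem 1 rules out a strong bound on $s_N$ at a prescribed size. An average over sizes can still be bounded.

**Theorem 4 (Stability at Most Sizes).** *Let $b=\lfloor m/4\rfloor$, and let $I\subset[m/2,m]$ consist of $k$ consecutive integers. For every admissible problem,*

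$$\frac1k\sum_{N\in I}s_N^2=O\Big(\frac1{\lambda m\sqrt k}+\frac1{\lambda^2m^2}\Big).$$

We can now state the exact rate. A law on the integers is log-concave if its support is an interval and $\pi_N^2\ge\pi_{N-1}\pi_{N+1}$. Write $\|\pi\|_\infty=\max_N\pi_N$.

**Theorem 5 (Tight Rate).** *Let $n\ge m$, and let $\pi$ be log-concave on the integers of $[m/2,m]$. Then*

$$\inf_{(W_N,\lambda_N)_N}\ \sup_{\text{admissible problems}}\ \mathbb E\big[F(\hat x(N,W_N,\lambda_N))-F^*\big]=\Theta\big(m^{-1/3}\|\pi\|_\infty^{1/6}\big),$$

*where the expectation is over the data and $N\sim\pi$. Algorithm 1 attains this rate with $\lfloor m/4\rfloor$-batches and $T=m^2$. The upper bound extends to every unimodal $\pi$ on this range and to every $n$, with an additional term $O(n^{-1/2})$.*

**Remark 4.** The two sources of randomness work together. A batch of fixed size has the same distribution whatever $N$ is, so the outer function cannot read $N$ from it. The exact empirical mean can reveal $N$, which is why randomizing $N$ fails in Theorem 1(b). For $N$ uniform on $[m/2,m]$, removing the estimation error worsens the worst-case rate from $m^{-1/2}$ to $m^{-1/3}$.

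## 6 Conclusion

At a fixed sample size, no exchangeable reweighting improves on the worst-case rate of exact evaluation. At a random sample size, a noisy estimator does, and for log-concave laws the largest probability determines the gain. The lower bounds concern ridge minimizers and gradient flows of the reweighted objective. They do not cover arbitrary learners, such as averages of several minimizers or runs stopped early with large steps.

## Appendix A: Proof of Theorem 1

### A.1 Encoding Sets

Write $I=\{N_0,\dots,N_0+k-1\}$ and set

$$\varepsilon=m^{-1/3}k^{-1/6},\qquad\Delta=\frac\varepsilon{100},\qquad q=\frac{\varepsilon^3}{100},\qquad\tau=\frac q{100}.$$

Then $m^{-1/2}\le\varepsilon\le m^{-1/3}$ and $q\sqrt k=1/(100m)$. Let $\omega$ be uniform on $\Omega=[M]$, where $M=10^8m^2$. Let $\mathcal A$ be the family of subsets of $\Omega$ of size at most $m$.

We use two classical facts. The square root of the distance on a finite Euclidean set is again a Euclidean distance [Schoenberg, 1938]. Any $P$ Euclidean points embed in dimension $O(\delta^{-2}\log P)$ with squared distances preserved up to factors $1\pm\delta$ [Johnson and Lindenstrauss, 1984]. Apply these to the indicator vectors of the sets in $\mathcal A$, with $\delta=\tau/\sqrt{2m}$. We obtain points $e_A$ in dimension $O(m^5\log m)$ with $e_\emptyset=0$ and

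$$\Big|\,\|e_A-e_B\|^2-\sqrt{|A\triangle B|}\,\Big|\le\tau.\tag{4}$$

Define

$$z_A=q(|A|-N_0)_+,\qquad x_A=(\Delta e_A,z_A),\qquad K=\operatorname{conv}\{x_A:A\in\mathcal A\}.$$

Then $x_\emptyset=0$ and $\|x_A\|\le1/50$. Let $\mathbf z$ be the last coordinate vector.

Fix a nonempty $U\in\mathcal A$. For $j\in U$, $A\ne U$ and $h=|A\triangle U|$, polarization of (4) gives, up to an error of at most $3\tau/2$,

$$\langle e_{U\setminus\{j\}}-e_U,\ e_A-e_U\rangle=\begin{cases}\frac12(1+\sqrt h-\sqrt{h-1}),&j\notin A,\\[2pt] \frac12(1+\sqrt h-\sqrt{h+1}),&j\in A.\end{cases}\tag{5}$$

The inner product is always at least $0.29$, and $\|e_{U\setminus\{j\}}-e_U\|^2\le1+\tau$. Hence

$$\operatorname{dist}\big(x_U,\operatorname{conv}\{x_A:A\ne U\}\big)\ge\Delta/4.\tag{6}$$

### A.2 The Reweighted Objective Selects the Training Set

For $y\in\mathbb R^\Omega$, define

$$\Phi(x,y)=\min_\mu\Big\{\sum_A\mu_A\|y_{\Omega\setminus A}\|+4\Big\|x-\sum_A\mu_Ax_A\Big\|\Big\},\tag{7}$$

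where $\mu$ ranges over probability vectors on $\mathcal A$. This function is nonnegative, convex and $4$-Lipschitz in $x$, and $1$-Lipschitz in $y$.

**Lemma 1.** *Let $|U|=N\in I$. Let $w$ be an exchangeable random probability vector on $U$ with $\rho:=\Pr(\|w\|\le\Delta)\ge1/2$. Put $V(x)=\mathbb E\Phi(x,w)+\langle\mathbf z,x\rangle$. For all $x,x'\in K$,*

$$V(x)-V(x_U)\ge2\varepsilon\langle x'-x_U,\ x-x_U\rangle.$$

*Proof.* The right side is affine in $x'$, so we may take $x'=x_B$ with $B\in\mathcal A$. We construct a subgradient of each $\Phi(\cdot,w)$ at $x_U$. Put $\bar w_j=w_j-1/N$ for $j\in U$, and

$$\xi_w=\Big(\frac1\Delta\sum_{j\in U}\bar w_j(e_{U\setminus\{j\}}-e_U),\ 0\Big),\qquad\theta=\frac{2\varepsilon(x_B-x_U)-\mathbf z}{\rho}.$$

We have $\|\theta\|\le3$. Since $\sum_j\bar w_j=0$, (4) gives

$$\Delta^2\|\xi_w\|^2=-\frac12\sum_{i\ne j}\bar w_i\bar w_j\|e_{U\setminus\{i\}}-e_{U\setminus\{j\}}\|^2\le\frac{\sqrt2+\tau m}2\|\bar w\|^2\le\|w\|^2.$$

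Fix $A\ne U$, and let $h=|A\triangle U|$ and $r=|U\setminus A|$. The two cases of (5) differ by

$$\psi=\frac{\sqrt{h+1}-\sqrt{h-1}}2\in\Big[\frac1{2\sqrt h},\frac1{\sqrt h}\Big].$$

Using $\sum_j\bar w_j=0$, $\|\bar w\|_1\le2$, Cauchy–Schwarz and $r\le h$, we get

$$\langle\xi_w,x_A-x_U\rangle\le\psi\Big(\sum_{j\in U\setminus A}w_j-\frac rN\Big)+3\tau\le\|w_{\Omega\setminus A}\|-\frac r{2m\sqrt h}+3\tau.\tag{8}$$

The square root of Hamming distance is a metric. Thus (4) also yields

$$\langle e_B-e_U,e_A-e_U\rangle\le\sqrt h+\tfrac32\tau\le2\sqrt h.\tag{9}$$

With $c_B=1-2\varepsilon(z_B-z_U)\in[1/2,2]$, it follows that

$$E:=\rho\langle\theta,x_A-x_U\rangle+3\tau\le0.07\,q\sqrt h-c_B(z_A-z_U).$$

There are two cases.

- If $r\le h/3$, then $|A|-N=h-2r\ge h/3$. Hence $z_A-z_U\ge qh/3$, and $E\le0$.
- If $r>h/3$, we use $z_U-z_A\le q\min\{h,k\}\le q\sqrt{hk}$. This gives $E\le2.07\sqrt h/(100m)\le r/(4m\sqrt h)$.

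Since $1/2\le\rho\le1$, in both cases

$$\langle\theta,x_A-x_U\rangle+3\tau\le\frac E\rho\le\frac r{2m\sqrt h}.\tag{10}$$

Let $\zeta_w=\xi_w+\theta$ when $\|w\|\le\Delta$, and $\zeta_w=0$ otherwise. Then $\|\zeta_w\|\le4$. By (8) and (10),

$$\langle\zeta_w,x_A-x_U\rangle\le\|w_{\Omega\setminus A}\|\quad\text{for all }A\in\mathcal A,$$

where the case $A=U$ is trivial. Substitution in (7) gives $\Phi(x,w)\ge\langle\zeta_w,x-x_U\rangle$, while $\Phi(x_U,w)=0$.

The event $\|w\|\le\Delta$ is permutation invariant, so $\bar w$ has conditional mean zero on it. Therefore $\mathbb E\zeta_w=\rho\theta=2\varepsilon(x_B-x_U)-\mathbf z$. Taking expectations proves the lemma. ∎

### A.3 Proof of Part (a)

**The problem.** Let

$$D_\omega(x)=\operatorname{dist}\big(x,\operatorname{conv}(\{0\}\cup\{x_A:\omega\in A\})\big).$$

Fix a smooth function $\chi$, bounded together with its first two derivatives, with $\chi(\alpha)=\alpha$ on $[0,1/2]$. On the domain $\mathcal X=K\times[0,1/2]^2$, use

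$$g_\omega(x,\alpha_1,\alpha_2)=\big(x,\alpha_1,\alpha_2,\mathbf 1_{\{\omega\}},D_\omega(x)\big),$$

$$f(x,\alpha_1,\alpha_2,y,a)=\Phi(x,y)+\langle\mathbf z,x\rangle+a-\frac\varepsilon4\alpha_1+\chi(\alpha_2)\Big(\min\{\|y\|,1\}-\frac\Delta4\Big).$$

Every $f\circ g_w$ is convex on $\mathcal X$, because its $y$ argument does not depend on the model.

To obtain smoothness, put $\gamma=\varepsilon\Delta^2/1024$. Replace $\Phi$, $D_\omega$ and $\min\{\|y\|,1\}$ by their averages over balls of radius $\gamma/5$. Each changes by at most $\gamma$. The required convexity and Lipschitz properties are preserved, and the gradients become Lipschitz with constants polynomial in $m$. Below, $\Phi$, $V$ and $D_\omega$ denote the unsmoothed functions, and we account for the errors explicitly.

Replacing $g_\omega$ by $g_\omega/2$ and $f$ by $f(2\,\cdot)/C$, for an absolute $C$, makes the problem admissible. This only rescales the risks and $\lambda$, so we work before this normalization.

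**The three cases.** With probability at least $0.99$, the $m$ samples are distinct. Assume this, fix any $N\in I$, $W$ and $\lambda$, and put $U=\{\omega_1,\dots,\omega_N\}$. Both (2) and $F$ separate over $x,\alpha_1,\alpha_2$. It suffices to find excess risk at least $\Delta/16$ in one block. Let $\rho=\Pr_{w\sim W}(\|w\|\le\Delta)$.

*Case 1: $\lambda\ge\varepsilon$.* The solution has $\alpha_1\le1/4$, whereas the population optimum is $1/2$. The excess risk is at least $\varepsilon/16$.

*Case 2: $\rho<1/2$.* Now $\mathbb E\|w\|\ge\Delta/2$. The slope of $H$ in $\alpha_2$ is positive, so the solution has $\alpha_2=0$. The population slope is at most $M^{-1/2}+\gamma-\Delta/4\le-\Delta/8$. The excess risk is at least $\Delta/16$.

*Case 3: $\lambda<\varepsilon$ and $\rho\ge1/2$.* Apply Lemma 1 with $x'=\frac12x+\frac12(1-\lambda/\varepsilon)x_U$, which lies in $K$ because $0\in K$. Since $2\varepsilon(x'-x_U)=\varepsilon(x-x_U)-\lambda x_U$, we obtain

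$$V(x)+\frac\lambda2\|x\|^2\ge V(x_U)+\frac\lambda2\|x_U\|^2+\varepsilon\|x-x_U\|^2.\tag{11}$$

The remaining training term, $N^{-1}\sum_{\omega\in U}D_\omega(x)$, is nonnegative and vanishes at $x_U$. Allowing for smoothing, the $x$-block of the solution satisfies $\varepsilon\|x-x_U\|^2\le4\gamma$. In particular, $\|x-x_U\|\le\Delta/8$.

By (6), $D_\omega(x)\ge\Delta/8$ for every $\omega\notin U$. The population risk of this block is therefore at least $(1-m/M)\Delta/8-2\gamma$. At $0$ it is at most $M^{-1/2}+2\gamma$. The difference is at least $\Delta/16$. ∎

### A.4 Proofs of Part (b) and Remark 2

For part (b), take $\varepsilon=m^{-1/3}$ and set every $z_A=0$. In (7), replace $\|y_{\Omega\setminus A}\|$ by $\|y-p_A\|$, where $p_A=\mathbf 1_A/|A|$ and $p_\emptyset=0$. The exact estimator has $w=p_U$.

For nonempty $A$ we have $\|p_U-p_A\|^2=h/(|U||A|)$, and for $A=\emptyset$ we have $\|p_U\|^2=h/|U|^2$. Hence $\|p_U-p_A\|\ge\sqrt h/m$. By (9), the vector $\zeta=2\varepsilon(x_B-x_U)$ satisfies $\langle\zeta,x_A-x_U\rangle\le\sqrt h/m$, and $\|\zeta\|\le4$. The conclusion of Lemma 1 thus holds for every $N\le m$, with no condition on $\rho$. Cases 1 and 3 finish the proof.

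For Remark 2, choose $T_0=C\varepsilon^{-1}\log m$ so that $e^{-2\varepsilon T_0}\le\Delta^2/256$. Replace the term $-\varepsilon\alpha_1/4$ by $-\alpha_1/(4T_0)$. Until time $T_0$ we have $\alpha_1\le1/4$, which costs at least $1/(16T_0)$. In Case 2 the flow keeps $\alpha_2=0$. Otherwise, Lemma 1 with $x'=x$ and convexity give

$$\frac{d}{dt}\|x(t)-x_U\|^2\le-2\varepsilon\|x(t)-x_U\|^2+8\gamma.$$

Thus $\|x(t)-x_U\|\le\Delta/8$ for $t\ge T_0$, and the last paragraph of Case 3 applies. ∎

## Appendix B: Proof of Theorem 2

Let $\hat x$ be the claimed limit. Put $d_t=v_t\nabla f_{\nu_{i_t}}(u_t)$ and $r_t=\mathbb E\|x_t-\hat x\|^2$. Strong convexity and optimality give

$$\langle\nabla H(x)+\lambda x,\ x-\hat x\rangle\ge\lambda\|x-\hat x\|^2\quad\text{on }\mathcal X.\tag{12}$$

**(a)** We follow Rakhlin et al. [2012]. The direction $d_t$ is conditionally unbiased for $\nabla H(x_t)$ and has norm at most $1$. Induction gives $\|x_t\|\le1/\lambda$, and (12) at $x=0$ gives $r_0\le\lambda^{-2}$. Nonexpansiveness of the projection yields

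$$r_{t+1}\le\frac t{t+2}r_t+\frac4{\lambda^2(t+2)^2}.$$

The bound follows by induction.

**(b)** Here constants may depend on the problem, $\beta$ and $\lambda$. The recursions contract by $1-\beta$ and have bounded inputs. Hence $u_t$ and $v_t$ are bounded, and $\|x_{t+1}-x_t\|=O(1/t)$.

Let $t'=t-\lceil\sqrt t\rceil$. All iterates between $t'$ and $t$ lie within $O(t^{-1/2})$ of $x_{t'}$. Unrolling (3) gives, uniformly over the random indices,

$$u_t=\sum_{s=0}^{t-t'}\beta(1-\beta)^sg_{\omega_{j_{t-s}}}(x_{t'})+o(1).$$

For COVER, $v_t$ has the same expansion with Jacobians. The indices in this sum, and $i_t$, are independent of $x_{t'}$. Since $\nabla f_\nu$ is Lipschitz,

$$\mathbb E[d_t\mid x_{t'}]=\nabla H(x_{t'})+o(1).$$

On the problems of Theorem 1, only the last coordinate of $g_\omega$ has a sample-dependent derivative, and $f$ is additive and linear in that coordinate. As $\mathbb Ew_j=1/N$, the same identity holds there for SCGD and SCSC.

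Using (12) at $x_{t'}$ now gives $r_{t+1}\le\frac t{t+2}r_t+o(1/t)$. Multiplying by $(t+1)(t+2)$ and summing shows that $r_t\to0$. ∎

## Appendix C: Proofs of Theorems 3–5

Write $f_S=n^{-1}\sum_if_{\nu_i}$ and $g_B=b^{-1}\sum_{j\in B}g_{\omega_j}$. Let $H_N$ be the average of $f_S\circ g_B$ over all $b$-subsets of $[N]$. Put

$$Z_j=(g_{\omega_j}-g)(\hat x_N),\qquad\delta_N=\mathbb E\Big\|\frac1N\sum_{j\le N}Z_j\Big\|.$$

We have $\|Z_j\|\le1$. If $C$ is a uniform $l$-subset of $[N]$, the variance formula for sampling without replacement gives

$$\mathbb E\Big\|\sum_{j\in C}Z_j\Big\|\le l\delta_N+\sqrt l.\tag{13}$$

**Lemma 2.** $\delta_N\le4s_N+N^{-1/2}$.

*Proof.* Let $Z_j^{(i)}=(g_{\omega_j}-g)(\mathbb E_i\hat x_N)$. By symmetry and Lipschitz continuity, $\|Z_j-Z_j^{(i)}\|_{L^2}\le2s_N$. Moreover, $\mathbb E_jZ_j^{(j)}=0$, and $Z_j^{(i)}$ does not depend on $\omega_i$ when $i\ne j$. With $P_i=\mathrm{Id}-\mathbb E_i$, we get

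$$\|\mathbb E_jZ_j\|_{L^2}\le2s_N,\qquad\|P_iZ_j\|_{L^2}\le2s_N\quad(i\ne j).$$

The $P_i$ are commuting orthogonal projections. For $i\ne j$, this gives

$$\mathbb E\langle P_iZ_i,P_jZ_j\rangle=\mathbb E\langle P_jZ_i,P_iZ_j\rangle\le4s_N^2.$$

Splitting $Z_j=\mathbb E_jZ_j+P_jZ_j$ yields $\delta_N\le2s_N+(N^{-1}+4s_N^2)^{1/2}$. ∎

### C.1 Proof of Theorem 3

Replacing one outer sample changes $H_N$ by a $(2/n)$-Lipschitz function. It therefore moves $\hat x_N$ by at most $2/(\lambda n)$. Exchanging that sample with an independent copy gives

$$\mathbb EF(\hat x_N)\le\mathbb Ef_S(g(\hat x_N))+\frac2{\lambda n}.$$

By (13) with $l=b$, we have $\mathbb Ef_S(g(\hat x_N))\le\mathbb EH_N(\hat x_N)+\delta_N+b^{-1/2}$. For a population minimizer $x^*$,

$$\mathbb EH_N(\hat x_N)\le\mathbb EH_N(x^*)+\frac\lambda2\le F^*+b^{-1/2}+\frac\lambda2.$$

Combining these inequalities with Lemma 2 proves the theorem. ∎

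### C.2 Proof of Theorem 4

For the analysis, add an independent sample $\omega_{m+1}$. Let

$$a_N=\mathbb E\Big[H_N(\hat x_N)+\frac\lambda2\|\hat x_N\|^2\Big].$$

**Step 1: instability raises the optimal value.** The function $H_{N+1}$ is the average of its $N+1$ leave-one-out versions. Apply strong convexity to each regularized version at its own minimizer, evaluate at $\hat x_{N+1}$, and average. By symmetry,

$$a_{N+1}-a_N\ge\frac\lambda2\,\mathbb E\|\hat x_{N+1}-\hat x_N\|^2.$$

Two leave-one-out minimizers differ by the resampling of one point. The triangle inequality gives $2s_N^2\le4\,\mathbb E\|\hat x_{N+1}-\hat x_N\|^2$. Hence

$$a_{N+1}-a_N\ge\lambda s_N^2/4.\tag{14}$$

**Step 2: the total rise is small.** Write $I=\{N_0,\dots,N_1-1\}$, so $N_1=N_0+k$. Put $L=N_0-\lceil k/4\rceil$ and $J=N_1-L$. Then $L\ge m/4\ge b$ and $J\le2k$.

Fix $L\le N<N_1$, and draw a uniform $b$-subset $B$ of $[N_1]$. Let $l=|B\setminus[N]|$, so that $\mathbb El\le bJ/N_1\le k$. Replace these $l$ indices by a uniform $l$-subset $C$ of $[N]\setminus B$, and call the result $B'$. By symmetry, $B'$ is a uniform $b$-subset of $[N]$. Given $l$, the set $C$ is a uniform $l$-subset of $[N]$.

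The removed samples are independent of $\hat x_N$. Given $l$, their centered sum therefore has expected norm at most $\sqrt l$. Using $\hat x_N$ as a competitor at size $N_1$, and then (13), we obtain

$$a_{N_1}-a_N\le\mathbb E\|g_B(\hat x_N)-g_{B'}(\hat x_N)\|\le\frac{2\sqrt k+k\delta_N}b\le\frac{4(\sqrt k+ks_N)}b.\tag{15}$$

The last step uses Lemma 2 and $k\le4N$.

**Step 3: summation by parts.** Let $Q=\sum_{t=1}^Jt^2s_{L+t-1}^2$. By (14), summation by parts, (15) and Cauchy–Schwarz,

$$\frac\lambda4Q\le\sum_{t=1}^J(2t-1)(a_{N_1}-a_{L+t-1})\le\frac{4\sqrt k\,J^2}b+\frac{8k}b\sqrt{JQ}.$$

Solving this quadratic inequality gives

$$Q=O\Big(\frac{k^{5/2}}{\lambda b}+\frac{k^3}{\lambda^2b^2}\Big).$$

Every size in $I$ corresponds to an index $t\ge k/4$. Thus $k^{-1}\sum_{N\in I}s_N^2\le16Q/k^3$. Since $b\ge m/8$, the theorem follows. ∎

### C.3 Proof of Theorem 5

Put $\varepsilon=m^{-1/3}\|\pi\|_\infty^{1/6}$, which is at least $m^{-1/2}$.

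**Upper bound.** If $\pi$ is unimodal, its level sets $I_u=\{N:\pi_N>u\}$ are intervals. The law $\pi$ is the mixture of the uniform laws on $I_u$ with mixing measure $|I_u|\,du$ on $(0,\|\pi\|_\infty)$. Under this measure, $|I_u|^{-1}$ has mean $\|\pi\|_\infty$. Theorem 4 and Jensen's inequality give

$$\mathbb E_{N\sim\pi}s_N^2=O\Big(\frac{\varepsilon^3}\lambda+\frac1{\lambda^2m^2}\Big).$$

Choose $\lambda=\varepsilon+n^{-1/2}$. Then $\mathbb Es_N=O(\varepsilon)$, and Theorem 3 gives excess risk $O(\varepsilon+n^{-1/2})$. By Theorem 2(a), stopping at $T=m^2$ adds at most $2/(\lambda m)\le2\varepsilon$.

**Lower bound.** Let $I=\{N:\pi_N\ge\|\pi\|_\infty/2\}$. This is an interval of size $k\le2/\|\pi\|_\infty$. Fix a mode, and suppose that the first integer beyond $I$ on one side is at distance $a$ from it. Log-concavity bounds the probability at distance $j\ge a$ on that side by $2^{-j/a}\|\pi\|_\infty$. That tail has mass at most $a\|\pi\|_\infty$.

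The two values of $a$ sum to $k+1$. Hence $1-\pi(I)\le2k\|\pi\|_\infty\le4\pi(I)$, so $\pi(I)\ge1/5$. Excess risk is nonnegative and $N$ is independent of the data. Theorem 1(a) for this interval therefore gives expected excess risk $\Omega(\varepsilon)$. ∎

**The first row of Table 1.** The lower bound is Theorem 1(b). For the upper bound, take $b=N$. Replacing one inner sample changes $H_N$ uniformly by at most $2/N$, so strong convexity gives $s_N^2\le2/(\lambda N)$. Theorem 3 with $\lambda=m^{-1/3}$ yields $O(m^{-1/3})$. ∎
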